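# Decentralized Strongly Convex Optimization along Any Markov Chain with Near-Optimal Oracle and Message Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\mu$-strongly convex average of $m$ convex $L$-smooth functions when a token visits the agents according to a prescribed irreducible Markov chain, and only the visited agent can compute. For every such chain, we show that the number of moves needed for relative accuracy $\epsilon$ is $(t_{\rm hit}+\beta\sqrt\kappa)\log(1/\epsilon)$ up to logarithmic factors. Here $\kappa=L/\mu\ge2$, $t_{\rm hit}$ is the maximal hitting time, and $\beta$ is an explicit norm of the Green function. For lazy reversible transitive walks, $\beta$ is of the order of the time until two independent trajectories intersect.

Our algorithm needs to know $\beta$ and the stationary probabilities. It also keeps the local first-order oracle complexity at $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$. The lower bound holds for small $\epsilon$, high dimension and a stationary start, against all randomized algorithms that follow the chain. In particular, for $\kappa\ge m$, a lazy random walk on a torus of fixed dimension matches independent sampling, up to logarithmic factors, exactly when that dimension is at least four.

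## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$

where agent $i$ of a network holds the convex $L$-smooth function $f_i$, and $f$ is $\mu$-strongly convex.

Accelerated gossip methods solve (1.1) in $\mathcal O(\sqrt{\kappa/\alpha}\log(1/\epsilon))$ rounds, where $\alpha$ is the spectral gap [10, 18]. The KNOT method [2] showed that most agents can skip their gradient in most rounds. Its total number of oracle calls is $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$, as for Katyusha on one machine [1, 9]. However, an agent that skips its gradient still transmits, and every round uses all $|E|$ edges.

Token methods let idle agents stay silent as well. The state of the algorithm performs a random walk, and each move is one message [8, 13]. Existing analyses charge for the dependence between successive agents in one of two ways.

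- **Mixing time.** Accelerated methods for Markovian noise pay a mixing-time factor [4]. Hendrikx [7] develops accelerated token methods on the complete graph and reaches general graphs by letting the token mix between updates.
- **Hitting time.** Even [6] gives a non-accelerated variance-reduced method whose complexity scales with $t_{\rm hit}$, together with a hitting-time lower bound.

Recent work also treats quasar-convex objectives [11] and several tokens [20].

On a four-dimensional torus, waiting for one independent sample takes about $\sqrt m$ moves, and collecting a full gradient takes about $m$. Running Katyusha on such samples, or accelerated gradient descent (AGD) on such gradients, costs at least about $m\sqrt\kappa$ moves. The factor $\sqrt m$ saved in computation is then lost in communication. This raises the question:

*Which random walks retain the saving of gradient skipping, and what is the optimal complexity along those that do not?*

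We answer it for every irreducible chain, reversible or not, up to logarithmic factors. Our Two-Walk INclusion–Exclusion method (TWINE) has the oracle complexity of KNOT and makes $\tilde{\mathcal O}((t_{\rm hit}+\beta\sqrt\kappa)\log(1/\epsilon))$ moves, given $\beta$ and the stationary probabilities. For small $\epsilon$ and high dimension, we prove a matching lower bound for the same chain.

When the stationary distribution is uniform, $\beta$ is the largest *standard deviation*, over the starting point, of an expected hitting time. Independent sampling has $\beta=\sqrt{m-1}$, and a fixed cyclic order has $\beta=\Theta(m)$. The randomized rate $\sqrt{m\kappa}$ and the deterministic rate $m\sqrt\kappa$ of Woodworth and Srebro [19] are thus two values of one formula. The four-dimensional torus has $\beta=\Theta(\sqrt{m\log m})$.

**Table 1.** Complexities with the factor $\log(1/\epsilon)$ omitted. Rows involving $\alpha$ assume a symmetric, positive semidefinite gossip or transition matrix. The notations $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\log m$, $\log\kappa$ and $\log\log(1/\epsilon)$.

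| Method | Local oracle calls | Messages |
|---|---|---|
| OPAPC [10] (gossip) | $\mathcal O(m\sqrt\kappa)$ | $\mathcal O(\lvert E\rvert\sqrt{\kappa/\alpha})$ |
| KNOT [2] (gossip) | $\mathcal O(m+\sqrt{m\kappa})$ | $\tilde{\mathcal O}(\lvert E\rvert\sqrt{\kappa/\alpha})$ |
| AGD [14], covering the network for each gradient | $\mathcal O(m\sqrt\kappa)$ | $\tilde{\mathcal O}(t_{\rm hit}\sqrt\kappa)$ |
| Katyusha [1], mixing before each sample | $\mathcal O(m+\sqrt{m\kappa})$ | $\tilde{\mathcal O}((m+\sqrt{m\kappa})/\alpha)$ |
| TWINE (Theorem 1) | $\mathcal O(m+\sqrt{m\kappa})$ | $\tilde{\mathcal O}(t_{\rm hit}+\beta\sqrt\kappa)$ |
| Lower bounds (conditions in Section 4) | $\tilde\Omega(\sqrt{m\kappa})$ [19] | $\tilde\Omega(t_{\rm hit}+\beta\sqrt\kappa)$ along the chain |

**Paper Organization.** Section 2 defines the model and $\beta$. Section 3 presents TWINE and its guarantee, and Section 4 gives the lower bound. Section 5 evaluates $\beta$ on concrete networks, and Section 6 concludes. The appendices contain the proofs.

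## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis of $\mathbb R^m$, and $\Pi=\frac1m\mathbf 1\mathbf 1^\top$.

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We have $m\ge2$ and $\kappa=L/\mu\ge2$.*

Let $x^*$ be the minimizer and $x^0$ the initial point. We call $\hat x$ *$\epsilon$-suboptimal* if $f(\hat x)-f(x^*)\le\epsilon(f(x^0)-f(x^*))$.

**Assumption 2.** *The token moves according to an irreducible transition matrix $P\in\mathbb R^{m\times m}$ with stationary distribution $\pi$. Only the agent holding the token can call its first-order oracle.*

A *move* is one transition of $P$. Let $H_{ij}$ be the expected number of moves to reach $j$ from $i$, with $H_{jj}=0$, and let $t_{\rm hit}=\max_{i,j}H_{ij}$. Define

$$W=I-\operatorname{diag}(\pi)(I-P),\qquad Z=(I-W)^+,\qquad \beta=\frac1{\sqrt m}\max_i\max\{\|Ze_i\|,\|Z^\top e_i\|\},$$

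where $^+$ denotes the Moore–Penrose inverse.

The matrix $W$ is doubly stochastic and irreducible. We call one transition of $W$ a *tick*. To perform a tick, agent $i$ makes a move with probability $\pi_i$ and otherwise keeps the token. Ticks therefore only supply a clock in which all agents are equally likely. They do not change the route.

**Proposition 1.** *Under Assumption 2, the following hold.*

*(a) For $n\ge1$, we have $\sum_{t=0}^{n-1}(W^t-\Pi)=Z(I-W^n)=(I-W^n)Z$. Every row and column of this matrix has norm at most $2\sqrt m\,\beta$.*

*(b) We have $t_{\rm hit}/4\le\max_{i,j}|Z_{ij}|\le2t_{\rm hit}$, and hence $t_{\rm hit}/(4\sqrt m)\le\beta\le2t_{\rm hit}$.*

*(c) If $\pi$ is uniform, then $\beta^2$ is the largest variance of $H_{ij}$ under uniform $i$. The maximum is over targets $j$ and over the two chains $P$ and $P^\top$.*

*(d) From any agent, $n$ ticks contain at most $n/m+4t_{\rm hit}$ moves in expectation.*

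We use two basic routines.

- `Sweep` moves the token until it has seen all $m$ agents. It can return an exact gradient with $m$ oracle calls, or deliver a vector to everyone. By Matthews' bound [12, Theorem 11.2], it takes at most $t_{\rm hit}(1+\ln m)$ expected moves from any start.
- `Mix` performs $K$ blocks of ticks whose lengths are independent and uniform on $\{0,\dots,\lceil4m\beta\rceil-1\}$.

**Proposition 2.** *From any start, the position after* `Mix` *is within total variation distance $2^{-K-1}$ of uniform.*

## 3 The Algorithm and Main Results

### 3.1 Motivation

Variance reduction requires estimates of an average $\frac1m\sum_ih_i$ of gradient differences. Suppose a stationary segment of $n$ ticks visits agent $i$ exactly $N_i$ times. The usual estimator gives $h_i$ the weight $N_i/n$. Its weight error is $R_i=N_i/n-1/m$, and its variance generally decays like $1/n$.

Now take a second, independent segment with counts $N_i'$ and errors $R_i'$, and subtract a correction where the two segments intersect:

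$$\frac{N_i}n+\frac{N_i'}n-\frac{mN_iN_i'}{n^2}=\frac1m-mR_iR_i'.\tag{3.1}$$

The left side vanishes at unvisited agents, so the token can form this weighted sum. The right side shows that the weights are unbiased and that their error is a product of two errors, as in doubly robust estimation [17]. The variance now decays like $1/n^2$.

Consequently, about $\beta\sqrt b$ moves give the accuracy of $b$ independent samples. At an average cost of $\tilde{\mathcal O}(\beta)$ moves per iteration, we can afford accuracy $b\approx4^j$ once every $2^j$ iterations, for logarithmically many $j$ at once. To use all these scales, we keep one snapshot for each. This combines three known devices: the negative momentum of Katyusha [1, 9], nested snapshots [21], and randomized multilevel debiasing [16], which was applied to Markovian data in [4, 5].

### 3.2 The Algorithm

---

**Algorithm 1** `TwoWalk`$(x,w,b)$

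1. Set $n=\lceil6m\beta\sqrt b\rceil$ and $s=0$.
2. Run `Mix`, then perform $n$ ticks. Each tick is a *visit* to the agent at which it starts. Agent $i$ counts its visits $N_i$. Every visit has coefficient $c=1/n$.
3. Run `Mix`, then perform $n$ more ticks. A visit to agent $i$ now has coefficient $c=(1-mN_i/n)/n$.
4. At each visit in steps 2 and 3, the visited agent $i$ computes with probability $q=\min\{1,b|c|\}$. If it computes, it adds $\frac cq(\nabla f_i(x)-\nabla f_i(w))$ to $s$.
5. **Output** $s$.

---

Step 4 is the Bernoulli skipping of KNOT, with a probability adapted to the coefficient. For the outer method, set

$$J=\lceil\tfrac12\log_2\min\{m,\kappa\}\rceil,\qquad\tau=\frac1{2\sqrt\kappa},\qquad\gamma=2L\tau.$$

For $0\le j<J$, set

$$a_j=\frac1{16}\Big(\frac1J+\frac1{(J-j)^2}\Big),\qquad\theta_j=2^{-j}a_j,\qquad b_j=\frac{84\cdot4^j}{a_j}.$$

Then $\Theta\triangleq\sum_j\theta_j\le\sum_ja_j\le1/4$. Let $p_j=2^{-j}$ for $1\le j<J$ and $p_J=2^{1-J}$.

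Level $j<J$ stores a snapshot $w_j$ and an estimate $u_j$ of $\nabla f(w_j)$. Its gradient estimator is

$$G_j(x)=u_j+\texttt{TwoWalk}(x,w_j,b_j).$$

The top level $G_J(x)=\nabla f(x)$ is computed by `Sweep`. Every occurrence of $G_j$ below is a new call.

---

**Algorithm 2** TWINE

**Input:** $x^0$, $T$, $K$.

Set $y^0=z^0=w_j=x^0$ and $u_j=\nabla f(x^0)$ for all $j<J$, using one `Sweep`.

**For** $t=0,\dots,T-1$:

1. $x=\tau z^t+\sum_{j<J}\theta_jw_j+(1-\tau-\Theta)y^t$.
2. Draw $\ell\in\{1,\dots,J\}$ with probabilities $p_\ell$.
3. $v=G_0(x)+\big(G_\ell(x)-G_{\ell-1}(x)\big)/p_\ell$.
4. $z^{t+1}=(\gamma z^t+\mu x-v)/(\gamma+\mu)$ and $y^{t+1}=x+\tau(z^{t+1}-z^t)$.
5. Compute $u=G_\ell(y^t)$. Set $(w_j,u_j)=(y^t,u)$ for all $j<\ell$.

**Output** $y^T$, delivered to all agents by `Sweep`.

---

The token carries $\mathcal O(\log m)$ vectors and the parameters $m,L,\mu,\beta$. Any upper bound on $\beta$ can be used in its place, and then appears in the complexity. Agent $i$ needs only $\pi_i$, its row of $P$, and a time-stamped counter.

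### 3.3 Convergence Analysis

We first analyze the *ideal process*, in which every call to `Mix` ends at an independent uniform agent. Proposition 2 then transfers the result to the real walk.

**Lemma 1.** *Let $h_i=\nabla f_i(x)-\nabla f_i(w)$ and $\bar h=\frac1m\sum_ih_i$. In the ideal process, Algorithm 1 makes at most $6b$ oracle calls in expectation, and*

$$\mathbb E[s]=\bar h,\qquad\mathbb E\|s-\bar h\|^2\le\frac4b\cdot\frac1m\sum_{i=1}^m\|h_i\|^2.$$

Put $F=f-f(x^*)$, $r=1/(6\sqrt\kappa)$ and $c_j=\theta_j/(2^{-j}-r)$. With $w_j,u_j$ taken at the start of iteration $t$, our Lyapunov function is

$$V^t=F(y^t)+\frac{\tau(\gamma+\mu)}2\|z^t-x^*\|^2+\sum_{j<J}c_jF(w_j)+\frac9L\sum_{j<J}4^j\|u_j-\nabla f(w_j)\|^2.$$

The last sum accounts for the inexact gradients stored at the snapshots.

**Lemma 2.** *Under Assumptions 1 and 2, the ideal process satisfies $V^0\le\frac52F(x^0)$ and $\mathbb E[V^{t+1}]\le(1-r)\mathbb E[V^t]$.*

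**Theorem 1 (main result).** *Suppose Assumptions 1 and 2 hold and $\epsilon\in(0,1/2]$. Run Algorithm 2 from any agent with $T=\lceil6\sqrt\kappa\ln(100/\epsilon)\rceil$ and $K=\lceil\log_2(200T)\rceil$. With probability at least $0.9$, all agents obtain an $\epsilon$-suboptimal point using*

$$\mathcal O\big((m+\sqrt{m\kappa})\log(1/\epsilon)\big)$$

*local gradient calls and*

$$\mathcal O\Big(\big(t_{\rm hit}\log m+\beta\sqrt\kappa\,(\log^{3/2}m+\log T)\big)\log(1/\epsilon)\Big)$$

*moves. The constants are absolute.*

## 4 Discussion of Optimality

For $\kappa>161m$, small $\epsilon$ and high dimension, every randomized method needs $\tilde\Omega(\sqrt{m\kappa}\log(1/\epsilon))$ oracle calls [19, Theorem 8]. It remains to bound the number of moves.

A *walk algorithm with budgets $(M,Q)$* is given a trajectory $X_0,\dots,X_M$ of $P$, with $X_0\sim\pi$. At time $t$ it may query values and gradients of $f_{X_t}$ at adaptively chosen points. It makes at most $Q$ queries in total and outputs one point. The budgets are finite and do not depend on $d$.

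Such an algorithm may be randomized, use unlimited memory, and know the whole trajectory in advance. We impose no span condition. TWINE, stopped at the budgets of Theorem 1, belongs to this class.

The lower bound rests on two groups of agents between which the walk rarely travels. The same Green function that controls our estimator supplies these groups.

**Lemma 3.** *Let $g$ be a row or column of $Z$, and let $A,B$ be nonempty sets of agents with $\min_Ag-\max_Bg\ge\lambda>0$. List the visits of a stationary trajectory $X_0,\dots,X_M$ to $A\cup B$. Let $C$ count the consecutive pairs of type $BA$ in this list, and $C'$ those of type $AB$. Then $\mathbb E[\min\{C,C'\}]\le M/\lambda$.*

**Theorem 2.** *Fix any irreducible $P$ on $m\ge2$ agents, any $\kappa\ge2$, and $0<\epsilon\le(4+4m/\kappa)^{-14}$. Suppose a walk algorithm with budgets $(M,Q)$ finds an $\epsilon$-suboptimal point with probability at least $1/2$, for every dimension and every instance satisfying Assumption 1. Then, whatever $Q$ is,*

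$$M\ge\max\left\{\frac{t_{\rm hit}}{128\ln(4+4m/\kappa)},\ \frac{\beta\sqrt\kappa}{64\sqrt{\ln(2m)}}\right\}\ln\frac1\epsilon.$$

*This holds even if every $f_i$ is $\mu$-strongly convex.*

The proof splits Nesterov's chain between two groups, as in [3, 18], and hides it by the random rotation and insensitive differences of [19]. The new ingredient is the choice of groups. Two single agents give a hitting-time bound in the spirit of [6]. When each $f_i$ is $L$-smooth, however, two agents can support a chain of effective length only about $1+\sqrt{\kappa/m}$, so groups of every size must be considered.

Theorems 1 and 2 agree up to logarithmic factors for each individual chain. The lower bound does not cover algorithms that choose their own route or use several edges at once.

## 5 Examples

For independent uniform sampling, $Z=m(I-\Pi)$ and $\beta=\sqrt{m-1}$. For a fixed cyclic order, the hitting times to a target are $0,\dots,m-1$, so $\beta^2=(m^2-1)/12$.

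Now let $P$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ and $\alpha=1-\lambda_2$. Then $Z=m(I-P)^+$. Since $Z^2\preceq(m/\alpha)Z$ and $Z_{jj}=\frac1m\sum_iH_{ij}$, we obtain

$$\sum_{k\ge2}(1-\lambda_k)^{-2}\le\beta^2\le t_{\rm hit}/\alpha.\tag{5.1}$$

The left inequality compares the average and the maximum diagonal entries of $Z^2$, so it is an equality for transitive chains. For lazy reversible transitive chains, Peres, Sauerwald, Sousi and Stauffer [15] proved that the square root of this sum has the order of the *intersection time*. This is the expected time, from the worst pair of starts, until the trajectories of two independent walks share a vertex.

For the lazy walk on the torus $\mathbb Z_n^D$ with fixed $D$, the sum has order $n^4\sum_{0<\|k\|\le n}\|k\|^{-4}$, where $k\in\mathbb Z^D$. This gives the last column of Table 2.

**Table 2.** Coefficient of $\sqrt\kappa$ in the number of messages on tori, for $\kappa\ge m$ and up to logarithmic factors.

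| Dimension | Accelerated gossip | Better walk baseline of Table 1 | $\sqrt{t_{\rm hit}/\alpha}$ | TWINE ($\beta$) |
|---|---|---|---|---|
| $1$ | $m^2$ | $m^2$ | $m^2$ | $m^2$ |
| $2$ | $m^{3/2}$ | $m$ | $m$ | $m$ |
| $3$ | $m^{4/3}$ | $m$ | $m^{5/6}$ | $m^{2/3}$ |
| $4$ | $m^{5/4}$ | $m$ | $m^{3/4}$ | $m^{1/2}$ |
| $D\ge5$ | $m^{1+1/D}$ | $m^{1/2+2/D}$ | $m^{1/2+1/D}$ | $m^{1/2}$ |

The orders of $m$, $\alpha$ and $t_{\rm hit}$ do not determine the complexity. To see this, divide $m=n^2$ agents into $n$ equal groups. Let the token jump to a uniform agent with probability $1/n$, and to a uniform member of its current group otherwise. This chain has $1/\alpha=\sqrt m$ and $t_{\rm hit}=\Theta(m)$, the same orders as the four-dimensional torus. But the eigenvalue $1-1/n$ has multiplicity $n-1$, so (5.1) gives $\beta=\Theta(m^{3/4})$.

## 6 Conclusion

We have characterized, up to logarithmic factors, the number of moves needed for high-dimensional smooth strongly convex optimization to small error along any irreducible Markov chain. The governing quantity is the Green function norm $\beta$, and the bound can be attained without increasing the oracle complexity of KNOT. The exact logarithmic factors remain open. A single token is also sequential, so its savings in messages need not be savings in time. The optimal trade-off for several tokens on a general network is a natural next question.

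## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) Both $I-W$ and its transpose have kernel $\operatorname{span}(\mathbf 1)$. Hence

$$Z(I-W)=(I-W)Z=I-\Pi,\qquad Z\mathbf 1=Z^\top\mathbf 1=0.$$

In particular, $Z$ commutes with $W$. Multiplying the first identity by $W^t$ and summing over $t<n$ gives the stated formula. A doubly stochastic matrix has spectral norm at most one. The row bound therefore follows from the form $Z(I-W^n)$, and the column bound from $(I-W^n)Z$.

(b) First-step analysis and the mean return time $1/\pi_j$ give $(I-P)He_j=\mathbf 1-e_j/\pi_j$. Thus $(I-W)He_j=\pi-e_j$, and

$$(I-\Pi)He_j=Z(\pi-e_j).\tag{A.1}$$

Since $H_{jj}=0$, we get $H_{ij}=(e_i-e_j)^\top Z(\pi-e_j)\le4\max|Z_{kl}|$.

Conversely, (A.1) gives $Z(e_i-e_j)=(I-\Pi)H(e_j-e_i)$, whose entries have absolute value at most $2t_{\rm hit}$. Averaging over $j$ gives the same bound for $Ze_i$. The bounds on $\beta$ follow from $\beta\le\max|Z_{ij}|\le\sqrt m\beta$.

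(c) For uniform $\pi$, equation (A.1) says that $-Ze_j$ is the centered vector of hitting times to $j$. Replacing $P$ by $P^\top$ replaces $Z$ by $Z^\top$.

(d) From agent $i$, the expected number of moves is

$$\sum_{t<n}(W^t\pi)_i=\frac nm+\big((I-W^n)Z\pi\big)_i\le\frac nm+2\max|Z_{kl}|.$$

Now apply (b). $\square$

*Proof of Proposition 2.* Let $n=\lceil4m\beta\rceil$. One block has transition matrix $U=\frac1n\sum_{t<n}W^t$. By Proposition 1(a), each row of $U-\Pi$ has $\ell_1$ norm at most $2m\beta/n\le1/2$. Hence each row of $U^K-\Pi=(U-\Pi)^K$ has $\ell_1$ norm at most $2^{-K}$. $\square$

## B Proof of Lemma 1

In the ideal process, the two segments are independent stationary trajectories of $W$. Their error vectors $R,R'$ are therefore independent and centered, with a common covariance $\Gamma$. Let $\bar s$ be the conditional mean of $s$ given the segments. By (3.1),

$$\bar s-\bar h=-m\sum_iR_iR_i'h_i.$$

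Thus $\mathbb E[s]=\bar h$. Using $\langle h_i,h_k\rangle\le(\|h_i\|^2+\|h_k\|^2)/2$ and the symmetry of $\Gamma$, we also obtain

$$\mathbb E\|\bar s-\bar h\|^2=m^2\sum_{i,k}\Gamma_{ik}^2\langle h_i,h_k\rangle\le m^2\max_i\|\Gamma e_i\|^2\sum_i\|h_i\|^2.\tag{B.1}$$

Summing covariances over pairs of times gives

$$\Gamma=\frac{Y+Y^\top-n(I-\Pi)}{mn^2},\qquad Y=\sum_{k=1}^n\sum_{t=0}^{k-1}(W^t-\Pi).$$

By Proposition 1(a), every column of each of the three terms in the numerator has norm at most $2n\sqrt m\beta$. Hence $\|\Gamma e_i\|\le6\beta/(n\sqrt m)$. Since $n\ge6m\beta\sqrt b$, the right side of (B.1) is at most $\frac1{bm}\sum_i\|h_i\|^2$.

It remains to account for the independent Bernoulli decisions. A visit to $i$ with coefficient $c\ne0$ adds conditional variance

$$c^2(1/q-1)\|h_i\|^2\le|c|\,\|h_i\|^2/b.$$

It makes at most $2b|c|$ oracle calls in expectation. The sum of $|c|$ over all visits to $i$ has expectation at most

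$$\mathbb E\Big[\frac{N_i}n+\frac{N_i'}n\Big(1+\frac{mN_i}n\Big)\Big]=\frac3m.$$

The added variance is therefore at most $\frac3{bm}\sum_i\|h_i\|^2$, and the expected number of calls is at most $6b$. $\square$

## C Proof of Lemma 2

We condition on the state at the start of an iteration, omit $t$, and mark updated quantities by $+$. For the point $x$ of step 1, let

$$D(w)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle.$$

Smoothness and convexity of the components give [14, Theorem 2.1.5]

$$\frac1m\sum_i\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2LD(w).\tag{C.1}$$

Write $\delta_j=\|u_j-\nabla f(w_j)\|^2$ and

$$S=\sum_{j<J}4^j\delta_j,\qquad\Delta=\sum_{j<J}2^j\delta_j,\qquad\mathcal D=\sum_{j<J}\theta_j\big(D(w_j)+D(y)\big).$$

**Estimator errors.** Let $M_j$ and $M_j'$ be the mean squared errors of $G_j(x)$ and $G_j(y)$ as estimates of $\nabla f(x)$ and $\nabla f(y)$. Both vanish for $j=J$. For $j<J$, we have $2^j\cdot4/b_j=\theta_j/21$. Lemma 1 and (C.1) then give

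$$\sum_{j<J}2^jM_j\le\Delta+\frac{2L}{21}\mathcal D,\qquad\sum_{j<J}2^jM_j'\le\Delta+\frac{4L}{21}\mathcal D.$$

For the second bound, we compared both $\nabla f_i(y)$ and $\nabla f_i(w_j)$ with $\nabla f_i(x)$.

The expectation of $v$ telescopes to $\nabla f(x)$. Since $p_j\ge2^{-j}$,

$$\mathbb E\|v-\nabla f(x)\|^2\le3M_0+3\sum_{j=1}^J\frac{M_j+M_{j-1}}{p_j}\le9\sum_{j<J}2^jM_j\le9\Delta+\frac{18L}{21}\mathcal D.\tag{C.2}$$

Level $j$ is refreshed with probability $\mathbb P(\ell>j)=2^{-j}$. Therefore

$$\mathbb E[\delta_j^+]=(1-2^{-j})\delta_j+\sum_{j<k<J}2^{-k}M_k',\qquad\mathbb E[F(w_j^+)]=(1-2^{-j})F(w_j)+2^{-j}F(y).\tag{C.3}$$

Using $\sum_{j<k}4^j\le4^k/3$, we obtain

$$\mathbb E[S^+]\le S-\Delta+\frac13\sum_{k<J}2^kM_k'\le S-\frac23\Delta+\frac{4L}{63}\mathcal D.\tag{C.4}$$

**The accelerated step.** Smoothness, Young's inequality and $\gamma=2L\tau$ give

$$f(y^+)\le f(x)+\tau\Big(\langle v,z^+-z\rangle+\frac\gamma2\|z^+-z\|^2\Big)+\frac1{2L}\|v-\nabla f(x)\|^2.$$

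The point $z^+$ minimizes $\langle v,\cdot\rangle+\frac\mu2\|\cdot-x\|^2+\frac\gamma2\|\cdot-z\|^2$. Comparing it with $x^*$ yields

$$\langle v,z^+-x^*\rangle+\frac\gamma2\|z^+-z\|^2\le\frac\mu2\|x-x^*\|^2+\frac\gamma2\|z-x^*\|^2-\frac{\gamma+\mu}2\|z^+-x^*\|^2.$$

Step 1 of the algorithm gives

$$\tau(x^*-z)=\tau(x^*-x)+\sum_j\theta_j(w_j-x)+(1-\tau-\Theta)(y-x).$$

Combine these three relations and take expectations. Use strong convexity between $x$ and $x^*$, the definition of $D$, and $1-\tau-\Theta\ge\Theta$. The result is

$$\begin{aligned}\mathbb E\Big[F(y^+)+\frac{\tau(\gamma+\mu)}2\|z^+-x^*\|^2\Big]\le{}&(1-\tau-\Theta)F(y)+\sum_j\theta_jF(w_j)+\frac{\tau\gamma}2\|z-x^*\|^2\\&-\mathcal D+\frac1{2L}\mathbb E\|v-\nabla f(x)\|^2.\end{aligned}$$

**Contraction.** Insert (C.2), then add $9/L$ times (C.4) and the snapshot terms from (C.3). The coefficient of $\mathcal D$ is $-1+9/21+12/21=0$. Since $2^{-j}c_j=\theta_j+rc_j$, we get

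$$\mathbb E[V^+]\le\Big(1-\tau+r\sum_jc_j\Big)F(y)+\frac{\tau\gamma}2\|z-x^*\|^2+(1-r)\sum_jc_jF(w_j)+\frac9L\Big(S-\frac\Delta6\Big).$$

For $j<J$, we have $2^j\le\sqrt\kappa$. This implies $\Delta/6\ge rS$. It also implies $0<c_j\le2a_j$, so $\sum_jc_j\le1/2$. As $\tau=3r$, the coefficient of $F(y)$ is at most $1-r$. Finally, $\gamma/(\gamma+\mu)=1-1/(\sqrt\kappa+1)\le1-r$. Thus $\mathbb E[V^+]\le(1-r)V$.

Initially $S=0$. Since $\tau(\gamma+\mu)\le\mu$ and $\frac\mu2\|x^0-x^*\|^2\le F(x^0)$, we have $V^0\le\frac52F(x^0)$. $\square$

## D Proof of Theorem 1

**Accuracy.** In the ideal process, Lemma 2 gives

$$\mathbb E[F(y^T)]\le\tfrac52e^{-rT}F(x^0)\le\epsilon F(x^0)/40.$$

The output therefore fails to be $\epsilon$-suboptimal with probability at most $1/40$.

**Oracle calls.** For every $0\le j\le J$, an iteration evaluates $G_j$ at most $4\cdot2^{-j}$ times in expectation. By Lemma 1 and $1/a_j\le16(J-j)^2$, its expected number of calls in the ideal process is at most

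$$24\sum_{j<J}2^{-j}b_j+4m2^{-J}=\mathcal O(2^J+m2^{-J})=\mathcal O(\sqrt m+m/\sqrt\kappa).$$

Multiplying by $T$ and adding the $m$ initial calls gives the stated bound in expectation.

**Moves.** We count these in the real process. Since $1/a_j\le16J$, the expected number of ticks per iteration is

$$\mathcal O\Big(m\beta\sum_{j<J}2^{-j}(\sqrt{b_j}+K)\Big)=\mathcal O\big(m\beta(J^{3/2}+K)\big).$$

Rounding affects only the constant, because $m\beta\ge1/4$ by Proposition 1(b). The expected number of sweeps is at most

$$2+4T2^{-J}=\mathcal O\big((1+\sqrt{\kappa/m})\log(1/\epsilon)\big).$$

The levels and block lengths can be drawn before the walk begins. Conditional on them, each stretch between sweeps has a fixed number of ticks, so Proposition 1(d) applies to it. Adding the moves inside the sweeps, the expected total is

$$\mathcal O\Big(T\beta(J^{3/2}+K)+(1+\sqrt{\kappa/m})\,t_{\rm hit}\log m\,\log(1/\epsilon)\Big).$$

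The inequality $t_{\rm hit}\le4\sqrt m\beta$ turns this into the stated bound.

**Coupling.** There are at most $8T$ calls to `Mix`. By Proposition 2, we can couple the real and ideal processes so that their iterates and oracle calls agree, except with probability $8T2^{-K-1}\le1/50$. Each of the two costs exceeds 40 times its expectation with probability at most $1/40$. The total failure probability is at most $1/50+3/40<0.1$. $\square$

## E Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* First let $g=Ze_i$. Then $(I-W)g=e_i-\mathbf 1/m$, so $(Pg-g)_l\le1/(m\pi_l)$ for every agent $l$.

Let $I_t=1$ if the latest visit to $A\cup B$ up to time $t$ was in $B$, and $I_t=0$ otherwise. Each completed passage from $B$ to $A$ increases $g$ by at least $\lambda$, and at most one passage is incomplete. Hence

$$\sum_{t<M}I_t\,(g_{X_{t+1}}-g_{X_t})\ge\lambda C-2\|g\|_\infty.$$

By the Markov property and stationarity, the left side has expectation at most $M\sum_l\pi_l/(m\pi_l)=M$.

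Apply this bound to a trajectory of length $nM$, divided into $n$ blocks. Its count is at least the sum of the block counts, so $n\lambda\,\mathbb E[C]\le nM+2\|g\|_\infty$. Letting $n\to\infty$ gives $\mathbb E[C]\le M/\lambda$.

Now let $g$ be a row of $Z$. The time reversal of $P$ has matrices $W^\top$ and $Z^\top$, so $g$ is a column for that chain. Reversing a stationary trajectory exchanges $C$ and $C'$. Therefore $\mathbb E[C']\le M/\lambda$. $\square$

*Proof of Theorem 2.* We first take any $A,B,\lambda$ as in Lemma 3, with $|A|=|B|=k$. Define

$$\rho=\frac{(L-\mu)k}{2m},\qquad n_0=\lfloor8M/\lambda\rfloor+3,$$

and let $q\in(0,1)$ solve $\rho(1-q)^2=\mu q$. We will show that $\epsilon>q^{2n_0}/4$.

**The instance.** The parameters $N>n_0$, $\delta>0$ and $d$ will be chosen in this order. Let $\phi_1,\dots,\phi_N$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $1\le l<N$, *link $l$* is the constraint

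$$|\langle\phi_l-\phi_{l+1},x\rangle|\le\delta.$$

Agents in $A$ own the odd links, and agents in $B$ own the even links. For $i\in A\cup B$, let $\mathcal K_i$ be the set of points with $\|x\|\le1/\mu$ that satisfy all links owned by $i$. For the other agents, let $\mathcal K_i=\mathbb R^d$. Take $x^0=0$ and

$$f_i(x)=\frac\mu2\|x\|^2-\langle\phi_1,x\rangle+\frac{L-\mu}2\operatorname{dist}^2(x,\mathcal K_i).$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**The minimizer.** Write $x_l=\langle\phi_l,x\rangle$. Removing the ball constraints gives the minorant

$$\tilde f(x)=\frac\mu2\|x\|^2-x_1+\frac\rho2\sum_{l<N}\big(|x_l-x_{l+1}|-\delta\big)_+^2.$$

Projection onto a convex set containing the origin does not increase the norm, so $\tilde f=f$ on $\|x\|\le1/\mu$. The minimizer of $\tilde f$ lies in this ball because $\|\nabla\tilde f(0)\|=1$. It is therefore $x^*$.

Let $\bar x=\frac{1-q}\mu\sum_{l\le N}q^{l-1}\phi_l$. When $\delta=0$, the equation for $q$ makes every coordinate of $\nabla\tilde f(\bar x)$ vanish except the $N$-th, whose absolute value is at most $\rho\bar x_N$. A positive $\delta$ changes each of these $N$ coordinates by at most $2\rho\delta$. Hence

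$$\|x^*-\bar x\|\le\frac\rho\mu\big(\bar x_N+2\delta\sqrt N\big).\tag{E.1}$$

This can be made arbitrarily small, independently of $d$.

**What the algorithm learns.** We run the algorithm against an auxiliary oracle that reveals the frame gradually. A counter $\nu$ starts at 1, with $\phi_1$ revealed. Whenever the token is at an agent that owns link $\nu$, the oracle reveals $\phi_{\nu+1}$ and increments $\nu$ before any query is made there.

After this update, every link of the current agent involves either two revealed vectors or two unrevealed vectors. The auxiliary oracle omits the links of the second kind from $\mathcal K_i$.

The counter depends only on the trajectory. Its final value is at most $2+C+C'\le3+2\min\{C,C'\}$. By Lemma 3 and Markov's inequality, it is at most $n_0$ with probability at least $3/4$.

Consider a query to an agent in $A\cup B$, and let $p$ be its projection onto the set used by the auxiliary oracle. Condition on the trajectory, the algorithm's random bits and the vectors revealed so far. Then $p$ is fixed and $\|p\|\le1/\mu$. Each unrevealed $\phi_l$ is uniform on the unit sphere of the orthogonal complement of the revealed vectors. Thus

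$$\mathbb P\big(|\langle\phi_l,p\rangle|>\delta/2\big)\le\frac4{\mu^2\delta^2(d-N)}.$$

If none of these events occurs, then $p\in\mathcal K_i$, so $p$ is also the true projection. The true and auxiliary values and gradients then coincide. A union bound over at most $QN$ events shows that the two executions agree with probability tending to one as $d\to\infty$.

**The remaining error.** In the auxiliary execution, the unrevealed part $\sum_{l>\nu}\bar x_l\phi_l$ has a uniformly random direction in the orthogonal complement. This direction is conditionally independent of the output $\hat x$. Its inner product with any fixed unit vector tends to zero in probability. Consequently, with probability at least $3/4-o(1)$ as $d\to\infty$,

$$\|\hat x-\bar x\|^2\ge(1-o(1))\sum_{n_0<l\le N}\bar x_l^2.$$

Strong convexity gives $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$, and convexity gives $f(0)-f(x^*)\le\langle\phi_1,x^*\rangle$. Moreover,

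$$\lim_{N\to\infty}\frac{\frac\mu2\sum_{n_0<l\le N}\bar x_l^2}{\bar x_1}=\frac{q^{2n_0}}{2(1+q)}>\frac{q^{2n_0}}4.$$

By (E.1), we can therefore choose $N$, then $\delta$, then $d$, so that the true execution has relative error greater than $q^{2n_0}/4$ with probability greater than $1/2$. By averaging, the same holds for some fixed frame. The assumed success probability forces $\epsilon>q^{2n_0}/4$.

**The number of moves.** Since $\kappa\ge2$, we have $\mu/\rho\le4m/(\kappa k)$. The identities $q+1/q=2+\mu/\rho$ and $2\sinh(\frac12\ln(1/q))=\sqrt{\mu/\rho}$ imply

$$\ln(1/q)\le\min\Big\{\ln(4+4m/\kappa),\ 2\sqrt{m/(\kappa k)}\Big\}.\tag{E.2}$$

From $\epsilon>q^{2n_0}/4$, we get $(16M/\lambda+6)\ln(1/q)\ge\ln(1/\epsilon)-\ln4$. The hypothesis on $\epsilon$ and (E.2) give $\ln4+6\ln(1/q)\le\frac12\ln(1/\epsilon)$. Hence

$$M\ge\frac{\lambda\ln(1/\epsilon)}{32\ln(1/q)}.\tag{E.3}$$

**Choosing the groups.** By Proposition 1(b), some column of $Z$ has an entry of absolute value at least $t_{\rm hit}/4$. The column sums to zero, so its largest and smallest entries give $k=1$ and $\lambda\ge t_{\rm hit}/4$. With (E.2) and (E.3), this proves the first bound.

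For the second bound, choose a row or column $g$ with $\|g\|^2=m\beta^2$. Sort its entries as $g_{(1)}\ge\dots\ge g_{(m)}$. For $k\le m/2$, put $\Lambda_k=g_{(k)}-g_{(m+1-k)}$. Let $g_{\rm med}$ be a median. Since $g$ has mean zero,

$$m\beta^2\le\sum_i(g_i-g_{\rm med})^2\le\sum_{k\le m/2}\Lambda_k^2\le\ln(2m)\max_{k\le m/2}k\Lambda_k^2.$$

Take a maximizing $k$. Let $A$ and $B$ be the agents with the $k$ largest and $k$ smallest entries, and set $\lambda=\Lambda_k$. Then $\lambda\sqrt{k/m}\ge\beta/\sqrt{\ln(2m)}$. Combining this with (E.2) and (E.3) gives

$$M\ge\frac{\beta\sqrt\kappa}{64\sqrt{\ln(2m)}}\ln\frac1\epsilon.\qquad\square$$
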